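# Sharp Limits of Interval-Based Error Bounds in Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Figueiredo, Adams and Laurenti bound the $\rho$-Wasserstein error of a learned distribution by placing Clopper–Pearson intervals on the cells of a partition and solving a mixed integer linear program (MILP). They propose to tighten the bound by solving the underlying max-min program exactly, or by using hierarchical partitions. We determine, up to constants, how much each proposal can gain. Put $n=N/\log N$, where $N$ is the sample size. For every non-singular distribution on $[0,1]^d$, the best MILP bound over all partitions has order $n^{-1/(d+2\rho)}$. The exact program improves this to $n^{-1/(d+2)}$ for regular densities, but not in the worst case. More generally, we find the best bound obtainable from intervals on arbitrary regions, at most $k$ of which contain any given point. For $d\ge3$ the result is uniform over $1\le k\le N$. Reaching $n^{-1/d}$ takes $k=\log\log N/\log(d/2)+O(1)$, and reaching the rate $N^{-1/d}$ of the empirical distribution takes $k=N^{\Omega(1)}$. The lower bounds hold even if the regions, confidence levels and estimator are chosen after seeing the data.

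## 1. Introduction

Let $x_1,\dots,x_N$ be independent samples from an unknown distribution $P$ on $[0,1]^d$. Applications in control and robust optimization need an approximation $\widehat P$ together with a high-confidence bound on $W_\rho(P,\widehat P)$. For the empirical distribution, a-priori bounds of order $N^{-1/\max\{d,2\rho\}}$ are available, with an extra logarithm when $d=2\rho$ [2, 4, 6, 14]. They do not adapt to the data. Figueiredo, Adams and Laurenti [5] instead compute a confidence interval for the mass of each cell of a partition, and bound the error over all distributions compatible with these intervals. Their bounds are much smaller on many benchmarks. They give no convergence rate, and their conclusion leaves open the value of exact optimization and of hierarchical partitions.

The obstacle for such methods is that intervals constrain each region separately. Sampling errors in neighboring cells tend to cancel, but the intervals allow them all to have the same sign. Intervals on larger regions rule out some of this alignment. The relevant resource is therefore the *overlap* $k$, the largest number of regions containing a common point. A partition has $k=1$, and a hierarchy of depth $k$ has overlap $k$.

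We determine the trade-off between overlap and accuracy. For fixed $k$, nested grids are optimal among all families of Borel regions. In dimension three, for instance, overlaps $1,2,3$ give the orders $n^{-1/5}$, $n^{-5/19}$, $n^{-19/65}$ at regular densities. For $d\ge3$, once the overlap exceeds a multiple of $\log\log N$, the order is $(n\log k)^{-1/d}$. The lower bounds come from reweighting the observed points without leaving any interval, using a pigeonhole argument over scales and the partial coloring method of discrepancy theory. The upper bounds come from an explicit family of regions.

Section 2 fixes notation, and Section 3 states the results. Section 4 constructs the optimal regions. Section 5 compares the rates with the experiments of [5]. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Notation

Let $\mathcal X=[0,1]^d$ with the Euclidean norm. We fix $\rho\ge1$ and $\beta\in(0,1/2)$, write $P_N$ for the empirical distribution, and set $n=N/\log N$. For real $m\ge1$, let $\mathcal G(m)$ be the partition of $\mathcal X$ into congruent dyadic cubes whose number lies in $[m,2^dm)$. Their side lies in $(m^{-1/d}/2,\,m^{-1/d}]$.

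The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending on $d,\rho,\beta$ and, when $P$ is fixed, on $P$. Throughout, $N$ is sufficiently large in terms of the same quantities.

### 2.2. Wasserstein Distance

The cost $W_\rho(Q,Q')^\rho$ is the minimum of $\int\|x-y\|^\rho\,d\gamma$ over couplings $\gamma$ of $Q$ and $Q'$. We use the triangle inequality and the bound
$$W_\rho(Q,Q')\ge W_1(Q,Q')\ge\int f\,d(Q-Q')\qquad\text{for every 1-Lipschitz }f.$$

## 3. Theoretical Results

We first define a class of bounds that contains those of [5] and their hierarchical extensions. We then give its optimal rates and specialize to one partition.

### 3.1. Optimal Interval-Based Bounds

A *scheme* is a finite family $\mathcal A$ of Borel regions $A\subseteq\mathcal X$, with levels $\beta_A>0$ satisfying $\sum_A\beta_A\le\beta$. Its *overlap* is $\max_x\sum_A\mathbf 1_A(x)$. The Clopper–Pearson interval $I_A$ consists of those $q\in[0,1]$ for which both events
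$$\{\mathrm{Bin}(N,q)\ge NP_N(A)\},\qquad\{\mathrm{Bin}(N,q)\le NP_N(A)\}$$
have probability at least $\beta_A/2$. The set of compatible distributions and its radius are
$$\mathcal U=\{Q:\ Q(A)\in I_A\ \text{ for all }A\in\mathcal A\},\qquad R_\rho(\mathcal A)=\inf_{\widehat P}\sup_{Q\in\mathcal U}W_\rho(Q,\widehat P).$$
If the scheme is independent of the sample, then $P\in\mathcal U$ with probability at least $1-\beta$. Any error bound that holds for all compatible distributions is at least $R_\rho(\mathcal A)$, whatever the estimator and the computational effort.

The rates depend on a parameter $\theta>0$. Put $\sigma_j=\sum_{i=0}^{j-1}\theta^i$, with $\sigma_0=0$. Let $\kappa=\log\log N/\log(1/\theta)$ if $\theta<1$, and $\kappa=\infty$ otherwise. Define
$$\alpha_k=\frac{\sigma_k}{\sigma_{k+1}},\qquad \ell_k=\log\big(e+(k-\kappa)_+\big),\qquad \mathcal M_k=n^{\alpha_k}\ell_k. \tag{1}$$

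**Convention.** If $\theta<1$, all statements hold for $1\le k\le N$, with constants and the threshold on $N$ independent of $k$. If $\theta\ge1$, then $k$ is fixed and both may depend on it.

**Theorem 3.1.** *Let $\theta=2/d$.*

*(i) Suppose that $P$ is not singular with respect to Lebesgue measure. With probability tending to one, all schemes of overlap at most $k$ simultaneously satisfy*
$$R_\rho(\mathcal A)\gtrsim\mathcal M_k^{-1/d}.$$

*(ii) Algorithm 1 gives a scheme of overlap at most $k$, independent of the sample, and an estimator $\widehat P$ with $O(\mathcal M_k)$ atoms. Suppose that $P$ is* regular*, meaning that it has a density on $\mathcal X$ bounded away from zero and infinity. Then, with probability at least $1-\beta$, we have $P\in\mathcal U$ and*
$$\sup_{Q\in\mathcal U}W_\rho(Q,\widehat P)\lesssim\mathcal M_k^{-1/d}.$$

The exponent can be read from nested grids with $1=m_0<m_1<\dots<m_k$ cells. At level $j$, the intervals allow mass $\sqrt{m_j/n}$ to move across a parent cell of diameter about $m_{j-1}^{-1/d}$. Equating these costs with the final resolution $m_k^{-1/d}$ gives $m_k=n^{\alpha_k}$. Part (i) shows that crossing, irregular or data-dependent regions do no better for fixed $k$.

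When $\theta<1$,
$$\log\frac{n}{n^{\alpha_k}}=\frac{\theta^k\log n}{\sigma_{k+1}}\asymp\theta^{k-\kappa}. \tag{2}$$
Hence, for $d\ge3$ and regular $P$, the order $n^{-1/d}$ is attainable exactly when $k\ge\log\log N/\log(d/2)-O(1)$. The order $N^{-1/d}$ is attainable exactly when $\log k\gtrsim\log N$.

### 3.2. Worst-Case Distributions

For $\rho>1$, gaps in the support make transport more expensive. The worst case follows the same formula with another value of $\theta$.

**Theorem 3.2.** *Let $\theta=2\rho/d$.*

*(i) There is a distribution, depending on $N$ and $k$ and with density at most $2$, under which the following holds with probability at least $1-e^{-N/16}$. All schemes of overlap at most $k$ satisfy $R_\rho(\mathcal A)\gtrsim\mathcal M_k^{-1/d}$.*

*(ii) For every sample, the output of Algorithm 1 satisfies $\sup_{Q\in\mathcal U}W_\rho(Q,\widehat P)\lesssim\mathcal M_k^{-1/d}$.*

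For $\rho=1$ the two values of $\theta$ agree, so the optimal order is the same at every non-singular distribution.

### 3.3. The MILP and the Max-Min Program

Take a partition $C_1,\dots,C_M$, levels $\beta/M$, points $c_i\in C_i$, weights $\pi_i=P_N(C_i)$, and $\widehat P=\sum_i\pi_i\delta_{c_i}$. Let $\omega$ range over probability vectors with $\omega_i\in I_{C_i}$, and let $\gamma$ range over couplings of $\omega$ and $\pi$. With
$$\mathrm{cost}(\gamma)=\sum_{i,j}\gamma_{ij}\sup_{x\in C_i}\|x-c_j\|^\rho,$$
the two programs of [5] are
$$\epsilon_{\rm mm}^\rho=\max_\omega\min_\gamma\mathrm{cost}(\gamma),\qquad \epsilon_{\rm MILP}^\rho=\max_{\omega,\gamma}\big\{\mathrm{cost}(\gamma):\gamma_{ii}\ge\min(\omega_i,\pi_i)\ \forall i\big\}.$$
The proof of [5, Theorem 3.1] gives $R_\rho\le\epsilon_{\rm mm}\le\epsilon_{\rm MILP}$.

**Theorem 3.3.** *If $P$ is not singular, then with probability tending to one*
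$$\inf\epsilon_{\rm MILP}\asymp n^{-1/(d+2\rho)},$$
*where the infimum is over all $M$, all partitions and all representative points.*

By Minkowski's inequality, $\epsilon_{\rm mm}\le\sup_{Q\in\mathcal U}W_\rho(Q,\widehat P)+\max_i\operatorname{diam}C_i$. The three theorems with $k=1$ therefore give the following optimal orders.

| | Regular $P$ | Worst-case $P$ |
|---|---|---|
| MILP | $n^{-1/(d+2\rho)}$ | $n^{-1/(d+2\rho)}$ |
| Exact max-min program | $n^{-1/(d+2)}$ | $n^{-1/(d+2\rho)}$ |

Exact optimization thus gains a power of $N$ at regular distributions when $\rho>1$. It does not change the order when $\rho=1$ or in the worst case.

**Remark 1 (Other intervals).** The proofs apply to arbitrary real test functions $\phi$, at most $k$ of which are nonzero at any point, such as splines or compactly supported wavelets. Both parts (i) remain true for the constraints
$$\Big|\int\phi\,d(Q-P_N)\Big|\le\sqrt{\operatorname{Var}_{P_N}(\phi)\log N/N}.$$
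If the factor $\log N$ is deleted, the lower bounds decrease by at most a factor $\sqrt{\log N}$: divide the perturbation in Proposition 7.5 by that factor. The polynomial losses are therefore not caused by the union bound.

**Remark 2 (Comparison with existing literature).** The exponent $1/(d+2\rho)$ is familiar from single-scale upper bounds; see [8] for $\rho=2$. Matching mass along nested partitions is classical [2, 4, 6, 14], and our regular case uses a chain of histograms as in [7]. Walther and Zhao [13] construct simultaneous intervals on a tree of rectangles. Juditsky and Nemirovski [9] study estimates defined by intervals on linear forms, and bound their risk by a diameter analogous to $R_\rho$. Deo and Randrianarisoa [3] study Wasserstein confidence sets that adapt to smoothness. To our knowledge, neither the lower bounds for arbitrary regions nor the dependence (1) on overlap was known. Our lower bounds concern the set $\mathcal U$. They do not apply to procedures that use the joint law of the counts, as the a-priori bounds do.

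## 4. Region Construction

The construction spends up to $\kappa$ units of overlap on nested grids. Any remaining overlap goes to unions of fine cubes, which prevent many cubes from being near the ends of their intervals at once. Let $\nu=\lfloor\rho\rfloor+1$. The constant $K_0\ge1$ depends only on $d,\rho,\theta$ and is fixed in Section 7.3.

**Algorithm 1** (input: $N,k,\theta,\rho,\beta$ and the sample).

1. Set $J=\min\{k,\lfloor\kappa\rfloor\}$. Let $b$ be the largest element of $\{1,2,4,\dots\}$ with $e^{K_0b}\le k-J$, or $b=1$ if there is none.
2. For $1\le j\le J$, set $m_j=2^{j-J}b^{-\theta/(1-\theta)}n^{\sigma_j/\sigma_{J+1}}$, reading the power of $b$ as $1$ when $b=1$. Include every cube of the *coarse grids* $\mathcal G(m_j)$.
3. If $b\ge2$, the *fine grids* are all dyadic grids strictly finer than $\mathcal G(m_J)$, up to and including $\mathcal G(nb)$. For each fine grid and each $i=0,\dots,\log_2b$, put $t_i=2^{-i}b$. Split the grid arbitrarily into blocks of $2^{\nu i}t_i$ cubes, allowing one smaller block. Include every nonempty union of at most $t_i$ cubes from one block.
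4. Give each region the level $\beta/|\mathcal A|$. Let $\widehat P$ put mass $P_N(D)$ at the center of each cube $D$ of the finest grid.

For fixed $k$ and large $N$, this is simply a family of $k$ nested grids.

## 5. Comparison with the Reported Experiments

We run no new experiments. The table rescales the two-dimensional results in [5, Table A1].

| $N$ | $10^3$ | $10^4$ | $10^5$ | $10^6$ |
|---|---|---|---|---|
| Uniform, $\rho=1$: $\ n^{1/4}\epsilon_{\rm MILP}$ | 0.42 | 0.35 | 0.33 | 0.41 |
| $\epsilon_{\rm MILP}$ / a-priori bound | 0.24 | 0.33 | 0.52 | 1.09 |
| Gaussian, $\rho=2$: $\ n^{1/6}\epsilon_{\rm MILP}$ | 1.19 | 1.07 | 0.91 | 0.85 |
| $\epsilon_{\rm MILP}$ / a-priori bound | 0.55 | 0.64 | 0.68 | 0.79 |

The rescaled values change little over three decades. In the uniform case, the a-priori bound is already the smaller one at $N=10^6$. By Theorem 3.3, this reversal eventually occurs at every non-singular distribution, and no clustering algorithm can prevent it. Our constants depend on $d$, so this is consistent with the gains reported in [5] for high dimension and moderate $N$.

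## 6. Conclusion

Overlap determines the best accuracy that intervals on regions can certify. With one partition, exact optimization replaces $d+2\rho$ by $d+2$ at best. For $d\ge3$, about $\log\log N$ nested partitions recover the exponent $1/d$, and removing the last logarithm requires polynomial overlap.

Two questions remain open. For $\theta\ge1$, we have determined the rates only for fixed $k$. We also give no efficient algorithm for the exact supremum in Theorem 3.1(ii).

## 7. Appendix

Section 7.1 collects auxiliary results. Sections 7.2 and 7.3 prove the lower and upper bounds, and Section 7.4 treats the MILP.

### 7.1. Auxiliary Results

We use the following form of the partial coloring method [12].

**Lemma 7.1** (Lovett–Meka [11, Theorem 4 of the arXiv version]). *Let $v_i\in\mathbb R^p$ and $\lambda_i\ge0$ be finitely many vectors and thresholds with $\sum_ie^{-\lambda_i^2/16}\le p/16$. There is $y\in[-1,1]^p$ such that $|\langle y,v_i\rangle|\le\lambda_i\|v_i\|_2$ for all $i$, and at least $p/2$ coordinates of $y$ have absolute value at least $1/2$.*

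**Lemma 7.2.** *Let $\hat p=P_N(A)$.*

*(a) If $q\in I_A$, then $N(\sqrt q-\sqrt{\hat p})^2\le\log(2/\beta_A)$.*

*(b) The interval $I_A$ contains $\hat p$. It also contains every $q$ with*
$$|q-\hat p|\le\tfrac12\min(\hat p,1-\hat p),\qquad N(q-\hat p)^2\le\tfrac12\hat p(1-\hat p)\log\frac1{2\beta_A}.$$

*Proof.* By Chernoff's bound, one of the two tails defining $I_A$ is at most $e^{-N\mathrm{kl}(\hat p,q)}$, where $\mathrm{kl}$ is binary relative entropy. Since $\mathrm{kl}(\hat p,q)\ge(\sqrt q-\sqrt{\hat p})^2$, part (a) follows.

Under $\mathrm{Bin}(N,\hat p)$ both tails are at least $1/2$, because an integer mean of a binomial law is a median [10]. For $q\ne\hat p$ as in (b), we have $q(1-q)\ge\hat p(1-\hat p)/2>0$. The likelihood ratio of $\mathrm{Bin}(N,\hat p)$ to $\mathrm{Bin}(N,q)$ therefore has second moment
$$\Big(1+\frac{(q-\hat p)^2}{q(1-q)}\Big)^N\le\frac1{2\beta_A}.$$
By Cauchy–Schwarz, both tails under $q$ are at least $\frac14\cdot2\beta_A$. ∎

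Call a finite set $S\subset\mathcal X$ *$a$-spread* if $s=|S|$ satisfies $aN\le s\le N$ and its points are at least $aN^{-1/d}$ apart. In statements about such sets, constants may also depend on $a$. A volume comparison gives
$$|S\cap F|\lesssim1+N(\operatorname{diam}F)^d\qquad\text{for every }F\subseteq\mathcal X. \tag{3}$$

**Lemma 7.3.** *Suppose that $P\ge\tau\,\mathrm{Unif}(F)$, where $\tau>0$ and $F$ has volume at least $v>0$. With probability at least $1-e^{-\tau N/16}$, the sample contains an $a$-spread set, where $a=\min\{\tau/4,(v/2)^{1/d}/2\}$.*

*Proof.* Read the samples in order, keeping a point if it is at least $aN^{-1/d}$ from all points kept before. The excluded volume is at most $(2a)^d\le v/2$. Each point is thus kept with conditional probability at least $\tau/2$. Apply Chernoff's bound to $\mathrm{Bin}(N,\tau/2)$. ∎

Every non-singular $P$ satisfies this hypothesis for some $\tau$ and $F$.

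Call cubes of a grid *separated* if their mutual distances are at least their side.

**Lemma 7.4.** *Let $S$ be $a$-spread, let $E\subseteq S$ satisfy $|E|\ge ws>0$, and let $1\le\mu\le N$. Put $g=\lceil2^{-d-1}ws/\mu\rceil$. Then $E$ contains $p\gtrsim w\mu$ groups of exactly $g$ points, lying in distinct, separated cubes of $\mathcal G(\mu)$.*

*Proof.* Classify the cubes by the parities of their $d$ indices. Each class is separated and has at most $\mu$ cubes. Some class holds at least $2^{-d}ws$ points of $E$. Its cubes with fewer than $g$ such points hold at most $2^{-d-1}ws$ in total. By (3), each of its other cubes holds $\lesssim s/\mu$ points, so there are $\gtrsim w\mu$ of them. ∎

### 7.2. Proof of Theorems 3.1(i) and 3.2(i)

Both statements rest on one deterministic proposition. For $\phi:S\to\mathbb R$, let $|\phi|$ be the size of its support, $\bar\phi$ its average, and $V(\phi)=\sum_{x\in S}(\phi(x)-\bar\phi)^2$. Cauchy–Schwarz gives
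$$\|\phi\|_2^2\le2V(\phi)\qquad\text{if }|\phi|\le s/2. \tag{4}$$
For $z:S\to\mathbb R$, write $z(D)=\sum_{x\in S\cap D}z(x)$. Set $\eta=(1-\theta)/2$ if $\theta<1$, and $\eta=1/(2\sigma_{k+1})$ otherwise.

**Proposition 7.5.** *There is a finite list of pairs $(\mu_j,w_j)\in[1,N]\times(0,1]$, depending only on $N,k,d,\rho,\theta,a$, with $\sum_jw_j<2$ and the following property. Let $S$ be $a$-spread. Let $\Phi$ be a finite family of real functions on $S$, at most $k$ of which are nonzero at any point. Mark at most $N^\eta$ of them. Then there are an index $j$ and a function $z:S\to[-1,1]$ such that:*

*(a) $z(S)=0$, $\langle z,\phi\rangle=0$ for marked $\phi$, and $\langle z,\phi\rangle^2\le V(\phi)\log N$ for all $\phi\in\Phi$;*

*(b) $z$ is supported in separated cubes of $\mathcal G(\mu_j)$, and*
$$w_j^\rho\,\mu_j^{-\theta/2}\,\frac1N\sum_{D\in\mathcal G(\mu_j)}|z(D)|\gtrsim\mathcal M_k^{-\theta/2}. \tag{5}$$

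*Proof.* Discard the zero functions. The symbols $J$ and $m_j$ below are local to this proof.

*Step 1: the scales.* If $\theta\ge1$, set $B=1$ and $J=k$. Otherwise set
$$B=4^{(\rho+3)/(1-\theta)},\qquad J=\min\{k,\lfloor\kappa\rfloor-K_1\},$$
where the positive integer $K_1$ satisfies $(1-\theta)\theta^{-K_1}\ge2\log(4B)$. Put $T=k-J$ and
$$m_j=n^{\sigma_j/\sigma_{J+1}}B^{J+1-j},\qquad0\le j\le J+1.$$
For $j\le J$,
$$\log(m_{j+1}/m_j)=\frac{\theta^j\log n}{\sigma_{J+1}}-\log B\ge\log4.$$
For $\theta<1$ this follows from $\theta^\kappa=1/\log N$ and the choice of $K_1$. For $\theta\ge1$ it holds because $k$ is fixed and $N$ is large. Also $m_0\ge1$, $m_1\ge n^{2\eta}$ and $m_{J+1}=n$.

For $1\le j\le J+2$, set $w_j=2^{j-J-2}$. Define
$$\mu_j=K_2w_j^{-2}m_{j-1}\quad(j\le J+1),\qquad\mu_{J+2}=n\ell_k/2,$$
with a constant $K_2\ge1$ chosen in Step 3. These numbers lie in $[1,N]$, since $w_j^{-2}m_{j-1}\le n$ and $\ell_k\le2\log N$.

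*Step 2: a poorly covered scale.* The *class* of $\phi$ is the least $i\in\{1,\dots,J+1\}$ with $|\phi|\ge s/m_i$, or $J+2$ if there is none. Let $f_is$ be the sum of the support sizes in class $i$. Then $\sum_if_i\le k$.

Let $j$ be the least index at most $J+1$ with $f_j<1-w_j$, or $J+2$ if there is none. Put $u=J+2-j$, so that $w_j=2^{-u}$. For $i<j$, the numbers $e_i=f_i-1+w_i$ are nonnegative, and
$$\sum_{i<j}e_i+\sum_{i\ge j}f_i\le k-(j-1)+\sum_{i<j}w_i<T+u. \tag{6}$$
In particular, $T+u>0$. Call a function *large* if its class is below $j$, and *small* if its class is above $j$. The number of large functions is at most
$$\sum_{i<j}f_im_i\le\sum_{i<j}(1+e_i)m_i\le(2+T+u)m_{j-1}. \tag{7}$$

*Step 3: the case $u>T$.* Here $j\le J+1$. Obtain $E$ by removing from $S$ the supports of all functions of class $j$ and of all marked small functions. Then
$$|E|\ge(w_j-N^\eta/m_j)s\ge w_js/2,$$
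because $m_j\ge n^{2\eta}$ and $w_j\ge(\log N)^{-O(1)}$.

Lemma 7.4, with $w=w_j/2$ and $\mu=\mu_j$, gives groups $G_1,\dots,G_p$ of size $g$ such that
$$p\gtrsim K_22^um_{j-1},\qquad pg\gtrsim4^{-u}N.$$
The implied constants do not depend on $K_2$. Choose $K_2$ so that $p\ge16\big(1+(2+2u)m_{j-1}\big)$.

By (7), Lemma 7.1 applies with zero thresholds to the all-ones vector and to the vectors $\big(\sum_{x\in G_l}\phi(x)\big)_{l\le p}$ of all large $\phi$. For the resulting $y$, set
$$z=t\sum_ly_l\mathbf 1_{G_l},\qquad t=\sqrt{m_j/(2n)}\le1.$$
Then $z(S)=0$. Moreover, $z$ is orthogonal to all large functions, all functions of class $j$, and all marked functions. For small $\phi$, (4) gives
$$\langle z,\phi\rangle^2\le t^2|\phi|\,\|\phi\|_2^2\le2t^2\frac s{m_j}V(\phi)\le V(\phi)\log N.$$
This proves (a).

Next, $\sum_D|z(D)|\ge tpg/4$. Using $\sigma_j-\theta\sigma_{j-1}=1$ and $1-1/\sigma_{J+1}=\theta\alpha_J$, the left side of (5) is at least a constant times
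$$2^{-u(\rho+2+\theta)}\sqrt{\frac{m_j}{n\,m_{j-1}^\theta}}=2^{-u(\rho+2+\theta)}B^{((1-\theta)u-1)/2}\,n^{-\theta\alpha_J/2}.$$
If $\theta<1$, the prefactor is at least $B^{-1/2}$. If $\theta\ge1$, it is bounded below because $u\le k+1$. Finally, $\alpha_i=\sigma_i/(1+\theta\sigma_i)$ increases with $i$, so $n^{\alpha_J}\le\mathcal M_k$. This proves (b).

*Step 4: the case $u\le T$.* Now $T\ge1$, so $\theta<1$ and $J=\lfloor\kappa\rfloor-K_1$. Hence $T\lesssim e^{\ell_k}$, and (2) gives $\mathcal M_k\asymp n\ell_k$. We prove the conclusion for the index $J+2$.

Apply Lemma 7.4 with $E=S$, $w=1$ and $\mu=n\ell_k/2$. It gives $p\gtrsim\mu$ groups $G_l$ of size $g$, where $s/\mu\lesssim g\le4\log N/\ell_k$. Put $\psi_\phi=\min\{1,|\phi|/g\}$. By (6) and (7),
$$\sum_\phi\psi_\phi\le(2+2T)n+2Ts/g\lesssim e^{\ell_k}p. \tag{8}$$

Define $v_\phi\in\mathbb R^p$ by summing $\phi-\bar\phi$ over each group if $|\phi|\ge g$, and by summing $\phi$ otherwise. Cauchy–Schwarz and (4) give
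$$\|v_\phi\|_2^2\le2g\psi_\phi V(\phi).$$
Let $H=K_3\ell_k$ with $K_3\ge1$. For unmarked $\phi$, use the threshold $\lambda_\phi=4\sqrt{H/\psi_\phi}$. For marked $\phi$ and for the all-ones vector, use the threshold zero. Since $e^{-H/\psi}\le\psi e^{-H}$ for $H\ge1\ge\psi>0$, the sum in Lemma 7.1 is at most
$$N^\eta+1+e^{-H}\sum_\phi\psi_\phi.$$
By (8), this is at most $p/16$ for a large constant $K_3$.

Take the resulting $y$, and set $z=t\sum_ly_l\mathbf 1_{G_l}$ with $t=(128K_3)^{-1/2}$. The groups have equal size and $\sum_ly_l=0$. Thus $z(S)=0$ and $\langle z,\phi\rangle=t\langle y,v_\phi\rangle$. This vanishes for marked $\phi$, and in all cases
$$\langle z,\phi\rangle^2\le32t^2Hg\,V(\phi)\le V(\phi)\log N.$$
Finally, $\sum_D|z(D)|\ge tpg/4\gtrsim N$, $w_{J+2}=1$ and $\mu\asymp\mathcal M_k$. This proves (b). ∎

*Proof of Theorem 3.1(i).* By Lemma 7.3, we may assume that the sample contains a spread set $S$. The rest of the argument is deterministic.

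Given a scheme, apply Proposition 7.5 to the restrictions of the $\mathbf 1_A$ to $S$. Mark those with $\beta_A>N^{-\eta}$; there are at most $N^\eta$ of them. With $t_0=\sqrt\eta/2\le1/2$, define the probability measures
$$Q_\pm=P_N\pm\frac{t_0}N\sum_{x\in S}z(x)\delta_x.$$
For marked $A$, we have $Q_\pm(A)=P_N(A)$. For unmarked $A$, put $\hat p=P_N(A)$. The identity $z(A)=-z(\mathcal X\setminus A)$ gives the first condition of Lemma 7.2(b). Since $V(\mathbf 1_A|_S)\le N\hat p(1-\hat p)$, we also have
$$N(Q_\pm(A)-\hat p)^2\le\frac\eta4\hat p(1-\hat p)\log N\le\frac12\hat p(1-\hat p)\log\frac1{2\beta_A}.$$
Hence $Q_\pm\in\mathcal U$, and $2R_\rho(\mathcal A)\ge W_\rho(Q_+,Q_-)$.

Let $h_j\asymp\mu_j^{-1/d}$ be the side of $\mathcal G(\mu_j)$. The function equal to $\frac{h_j}2\operatorname{sign}z(D)$ on each of the separated cubes $D$ is 1-Lipschitz on their union. It has a 1-Lipschitz extension to $\mathcal X$. By (5) with $\theta=2/d$,
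$$W_\rho(Q_+,Q_-)\ge\frac{t_0h_j}N\sum_D|z(D)|\gtrsim\mathcal M_k^{-1/d}.\qquad∎$$

*Proof of Theorem 3.2(i).* Take $a$ from Lemma 7.3 with $\tau=1$ and $v=1/2$, and take the list $(\mu_j,w_j)$ for $\theta=2\rho/d$. For every $j$, delete from $\mathcal X$ all points within distance $w_jh_j/(8d)$ of the boundary of a cube of $\mathcal G(\mu_j)$. The deleted volume is at most $\sum_jw_j/4<1/2$. Let $P$ be uniform on the remainder.

With probability at least $1-e^{-N/16}$, the sample lies in the remainder and contains an $a$-spread set. Construct $Q_\pm\in\mathcal U$ as above. Every coupling of $Q_+$ and $Q_-$ moves mass at least $\frac{t_0}N\sum_D|z(D)|$ between distinct cubes of $\mathcal G(\mu_j)$. Both measures are supported on the sample, so this mass travels at least $w_jh_j/(4d)$. By (5), $W_\rho(Q_+,Q_-)^\rho\gtrsim\mathcal M_k^{-\rho/d}$. ∎

### 7.3. Proof of Theorems 3.1(ii) and 3.2(ii)

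We return to the notation of Algorithm 1. List its grids from coarsest to finest as $\mathcal G_1,\dots,\mathcal G_L$, and put $\mathcal G_0=\{\mathcal X\}$ and $m_0=1$. Let $h_l$ be the side of $\mathcal G_l$. Define
$$\delta_l=\sqrt{|\mathcal G_l|/n}\ \text{ for coarse grids},\qquad\delta_l=\sqrt{|\mathcal G_l|/(nb)}\ \text{ for fine grids}.$$
In both cases $\delta_l\lesssim1$.

**Lemma 7.6.** *For a suitable $K_0$, the overlap is at most $k$ and $|\mathcal G_L|\asymp\mathcal M_k$. Moreover, with $r=d\theta/2$,*
$$h_L^r+\sum_{l=1}^Lh_{l-1}^r\delta_l\lesssim\mathcal M_k^{-\theta/2}, \tag{9}$$
*and*
$$\big|\sqrt{Q(A)}-\sqrt{P_N(A)}\big|\le2/\sqrt n\qquad(Q\in\mathcal U,\ A\in\mathcal A). \tag{10}$$

*Proof.* The coarse grids contribute overlap at most $J$. If $b\ge2$, then $\theta<1$ and $J=\lfloor\kappa\rfloor$, so $n^{\alpha_J}\asymp n$ by (2). There are then $O(\log b)$ fine grids. For each $i$, a block contributes at most $(e2^{\nu i})^{t_i}\le e^{(1+\nu)b}$ regions. The additional overlap is therefore $O(e^{(1+\nu)b}\log^2b)$. For large $K_0$, this is at most $e^{K_0b}\le k-J$.

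In all cases $b\asymp\ell_k$ and $n^{\alpha_J}\asymp n^{\alpha_k}$. Hence $|\mathcal G_L|\asymp bn^{\alpha_J}\asymp\mathcal M_k$, which also bounds $h_L^r$. The $j$-th coarse term of (9) is at most a constant times
$$\sqrt{\frac{m_j}{n\,m_{j-1}^\theta}}\lesssim2^{(1-\theta)(j-J)/2}\,(bn^{\alpha_J})^{-\theta/2}.$$
These bounds are geometrically summable when $\theta<1$, and their number is fixed otherwise. The fine terms have order $|\mathcal G_l|^{(1-\theta)/2}(nb)^{-1/2}$. They grow geometrically and sum to $O((nb)^{-\theta/2})$. This proves (9).

Every region contains a cube of $\mathcal G_L$, so $|\mathcal A|\le k|\mathcal G_L|\lesssim N^2$. Thus $\log(2/\beta_A)\le4\log N$, and Lemma 7.2(a) gives (10). ∎

*Proof of Theorem 3.2(ii).* Let $Q\in\mathcal U$. As in [2, 14], match as much mass of $Q$ and $\widehat P$ as possible within each cube of $\mathcal G_L$. Then match the remainder within cubes of $\mathcal G_{L-1}$, and continue in this way. The mass left after $\mathcal G_l$ is $\Delta_l=\sum_{D\in\mathcal G_l}(P_N(D)-Q(D))_+$. Hence
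$$W_\rho(Q,\widehat P)^\rho\lesssim h_L^\rho+\sum_lh_{l-1}^\rho\Delta_l.$$
By (10), $P_N(A)-Q(A)\le4\sqrt{P_N(A)/n}$ for every region $A$. For a coarse grid, sum this over its cubes. Cauchy–Schwarz gives $\Delta_l\le4\delta_l$.

For a fine grid, use the blocks with $i=0$. In each block, the cubes with $P_N(D)>Q(D)$ form a region, if there are any. Summing over blocks gives $\Delta_l\le4\sqrt{\lceil|\mathcal G_l|/b\rceil/n}\lesssim\delta_l$. Now apply (9) with $r=\rho$. ∎

*Proof of Theorem 3.1(ii).* Work on the event $P\in\mathcal U$, and let $Q\in\mathcal U$. Define
$$\xi_A=\frac{Q(A)}{P(A)}-1,\qquad Q_l=\sum_{D\in\mathcal G_l}(1+\xi_D)P|_D.$$
Then $Q_0=P$ and $W_\rho(Q_L,Q)\le\sqrt d\,h_L$. For $D\in\mathcal G_{l-1}$, let $\xi_D^*$ be the maximum of $|\xi_{D'}|$ over its subcubes $D'\in\mathcal G_l$. We first show that
$$W_\rho(Q_{l-1},Q_l)^\rho\lesssim h_{l-1}^\rho\sum_{D\in\mathcal G_{l-1}}P(D)(\xi_D^*)^\rho. \tag{11}$$

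Both measures give $D$ the mass $Q(D)\le(1+\xi_D^*)P(D)$, so we may transport within each $D$. If $\xi_D^*\ge1/2$, any coupling within $D$ has the required cost. Otherwise both densities on $D$ are bounded below by a positive constant. Their difference $\varphi$ has mean zero and satisfies $\|\varphi\|_\infty\lesssim\xi_D^*$.

Translate $D$ to $[0,h]^d$, where $h=h_{l-1}$. Let $\varphi_i$ be the average of $\varphi$ over the first $i$ coordinates, so $\varphi_0=\varphi$ and $\varphi_d=0$. Let $\Psi_i$ be the integral of $\varphi_{i-1}-\varphi_i$ in the $i$-th coordinate from $0$ to $x_i$. The field $\Psi$ has divergence $\varphi$, zero normal component on the boundary, and norm at most $2\sqrt d\,h\|\varphi\|_\infty$.

The linear interpolation of the two densities therefore solves the continuity equation with speed $\lesssim h\xi_D^*$. A weakly continuous solution on $[0,1]$ with speed at most $v$ has transport cost between its endpoints at most $v^\rho$ per unit mass [1, Theorem 8.3.1]. This proves (11).

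We next show that the sum in (11) is $\lesssim\delta_l^\rho$. Apply (10) to both $P$ and $Q$, and use the lower bound on the density. For a region $A$ made of $t$ cubes of $\mathcal G_l$, this gives
$$|\xi_A|\lesssim x+x^2,\qquad x=\sqrt{|\mathcal G_l|/(nt)}.$$
For a coarse grid, taking $t=1$ proves the claim.

For a fine grid, taking $t=t_i$ gives $|\xi_A|\le K2^i\delta_l$ for a constant $K$. The quantity $\xi_A$ is a weighted average of the values on the cubes of $A$. Each block of index $i$ therefore has fewer than $t_i$ cubes with $\xi_{D'}>K2^i\delta_l$, and fewer than $t_i$ with $\xi_{D'}<-K2^i\delta_l$.

The block size is at most $b^\nu\le|\mathcal G_l|$. It follows that the proportion of cubes with $|\xi_{D'}|>K2^i\delta_l$ is at most $4\cdot2^{-\nu i}$. It is zero for the last $i$, where $t_i=1$. Since $\nu>\rho$,
$$\frac1{|\mathcal G_l|}\sum_{D'\in\mathcal G_l}|\xi_{D'}|^\rho\lesssim\delta_l^\rho\sum_{i\ge0}2^{(\rho-\nu)i}\lesssim\delta_l^\rho.$$
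Each parent cube has $2^d$ subcubes, and hence mass $P(D)\lesssim1/|\mathcal G_l|$. The claim follows.

Thus $W_\rho(Q_{l-1},Q_l)\lesssim h_{l-1}\delta_l$. By (9) with $r=1$, every $Q\in\mathcal U$ satisfies $W_\rho(P,Q)\lesssim\mathcal M_k^{-1/d}$. Finally, $\widehat P$ agrees with $P_N$ on every region, so $\widehat P\in\mathcal U$. The triangle inequality finishes the proof. ∎

### 7.4. Proof of Theorem 3.3

*Proof.* For the upper bound, use Algorithm 1 with $k=1$ and $\theta=2\rho/d$. Every feasible plan of the MILP has off-diagonal mass $\sum_i(\pi_i-\omega_i)_+\le4\delta_1$. Hence $\epsilon_{\rm MILP}^\rho\lesssim h_1^\rho+\delta_1\lesssim n^{-\rho/(d+2\rho)}$.

For the lower bound, let $S$ be a spread subset of the sample, and fix any partition and representative points. Put $s_i=|S\cap C_i|$ and $m=n^{d/(d+2\rho)}$, so that
$$m^{-\rho/d}=\sqrt{m/n}=n^{-\rho/(d+2\rho)}.$$
Call a cell *heavy* if $s_i\ge s/m$, and *light* otherwise. By (3), heavy cells have diameter $\gtrsim m^{-1/d}$. If they hold at least half of $S$, the feasible plan $\gamma=\operatorname{diag}(\pi)$ has cost $\gtrsim m^{-\rho/d}$, as required.

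Otherwise the light cells hold more than half of $S$. Then $M\ge m/2$, so $\log(M/(2\beta))\gtrsim\log N$. Label each light cell independently as a source or a sink, with equal probabilities. Let $t=t_1\sqrt{m/n}$ for a small constant $t_1$, and set
$$\gamma_{ij}=\frac{t\,s_is_j}{Ns}\qquad\text{for each source $i$ and sink $j$}.$$
Set the other off-diagonal entries to zero, and put $\gamma_{jj}=\pi_j-\sum_{i\ne j}\gamma_{ij}\ge0$.

The column sums are $\pi$. The row sums $\omega$ satisfy $\gamma_{ii}=\min(\omega_i,\pi_i)$, and $\omega_i=\pi_i$ for heavy cells. For light cells,
$$|\omega_i-\pi_i|\le\frac{ts_i}N,\qquad\min(\pi_i,1-\pi_i)\ge\frac{s_i}N,\qquad N(\omega_i-\pi_i)^2\le t_1^2\frac{s_i}N\log N.$$
By Lemma 7.2(b), the plan is feasible for every labeling when $t_1$ is small enough.

By (3), there is a constant $r_0>0$ such that every ball of radius $r_0$ contains at most $s/8$ points of $S$. For each light cell $j$, at least $s/2-s/8-s/m\ge s/4$ points of $S$ therefore lie in other light cells and at distance at least $r_0$ from $c_j$. Averaging over labelings,
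$$\mathbb E\,\mathrm{cost}(\gamma)\ge\frac t{4Ns}\cdot\frac s2\cdot\frac s4\,r_0^\rho\gtrsim\sqrt{m/n}.$$
Some labeling attains at least this average, which proves the lower bound. ∎
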